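\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Hh}{\mathbb H}
\newcommand{\1}{\mathbf 1}
\newcommand{\e}{\epsilon}
\newcommand{\op}{\mathrm o_{\Pp}}
\newcommand{\Op}{\mathrm O_{\Pp}}
\newcommand{\QSN}{Q_m^{\mathrm{SN}}}
\newcommand{\step}[1]{\paragraph{$\diamond$ #1.}}

\title{Diagnostic checking in weak FARIMA models: optimal mixing rate, arbitrary memory and infinite fourth moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study portmanteau tests for FARIMA models whose errors are uncorrelated but dependent. The residual autocorrelations are known to be asymptotically normal when the series is stationary, the errors have more than four moments, and a series of strong mixing coefficients weighted by $h^2$ converges. We show that the weight $\log^2h$ is sufficient and that no weight $\mathrm o(\log^2h)$ is. The memory parameter may be any real number. We then treat regularly varying errors with finite variance and infinite fourth moment. In this case the residual autocorrelations have a stable limit, and the self-normalized test with its tabulated critical values can have an asymptotic level arbitrarily close to one. A subsampling calibration of the same statistic has the correct asymptotic level in both regimes and does not require the tail index.
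\end{abstract}

\section{Introduction}

The fractional autoregressive integrated moving average (FARIMA) model of Granger and Joyeux (1980) and Hosking (1981) is the standard parametric description of long memory. A series follows a FARIMA$(p,d_0,q)$ model if
\begin{equation}\label{model}
a(L)(1-L)^{d_0}X_t=b(L)\e_t .
\end{equation}
Here $L$ is the lag operator, and $a$ and $b$ are polynomials of degrees at most $p$ and $q$, equal to one at the origin, with no zero in the closed unit disk. The model is called \emph{weak} when independence of the errors is replaced by the following condition.
\begin{itemize}
\item[\bf(A0):] $\E\e_t=0$, $\E\e_t^2=\sigma^2\in(0,\infty)$ and $\E\e_t\e_s=0$ for all $t\ne s$ in $\Z$.
\end{itemize}

A fitted model is usually checked through the first $m$ autocorrelations of its residuals. For independent errors this leads to the tests of Box and Pierce (1970) and Ljung and Box (1978), which Li and McLeod (1986) adapted to FARIMA models. Their chi-squared calibration fails under (A0) alone. For weak ARMA models, Francq et al.\ (2005) found the correct limit, and Boubacar Ma\"inassara and Saussereau (2018) obtained a pivotal statistic through the self-normalization of Lobato (2001). Shao (2011) treated stationary weak FARIMA models with a diverging number of lags, under eight moments and geometrically decaying dependence.

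The work closest to ours is Boubacar Ma\"inassara, Esstafa and Saussereau (2019b), referred to below as BES. Their Theorem~2 gives the asymptotic normality of the residual autocorrelations of a weak FARIMA model. Their Theorem~7 gives the convergence of a self-normalized portmanteau statistic to Lobato's distribution. They assume that the series is stationary with known mean, that the memory parameter is estimated on an interval $[d_1,d_2]\subset(-1/2,1/2)$ with $d_1>d_0-1/2$, and that for some $\nu\in(0,1]$
\begin{equation}\label{old}
\E|\e_0|^{4+\nu}<\infty\quad\text{and}\quad\sum_{h\ge1}h^2\,\alpha(h)^{\nu/(4+\nu)}<\infty,
\end{equation}
where $\alpha(h)$ are the strong mixing coefficients of the errors. They point out that this rate is faster than the one used for ARMA models, and they attribute the difference to the fractional operator.

We keep their estimator and their statistic, and we improve both theorems in three ways.
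\begin{enumerate}
\item We determine the exact cost of the fractional operator. The weight $h^2$ in \eqref{old} can be replaced by $\log^2h$. For every weight $\mathrm o(\log^2h)$ there is a bounded white noise whose weighted mixing coefficients are summable, and for which the test rejects the true model with probability tending to one along a subsequence.
\item The memory parameter may be any real number, and it may be estimated on any compact interval that contains it in its interior. In the stationary case the mean may be unknown. The expansion behind this extension holds for every stationary ergodic white noise.
\item We cover errors with tail index in $(2,4)$, which need not be symmetric or martingale differences. We find the limits in this regime, show that the tabulated critical values can fail, and give a calibration that is valid with or without a fourth moment.
\end{enumerate}

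Least squares estimation with arbitrary $d_0$ was studied by Hualde and Robinson (2011), Nielsen (2015) and Cavaliere et al.\ (2017) for martingale differences with at least four moments; see also Shao (2010) for a Whittle estimator under weak white noise. We take from Hualde and Robinson the idea of cutting the parameter space near $d_0-1/2$. Stable limits for finitely many autocovariances of ARCH and GARCH processes are due to Davis and Mikosch (1998), Mikosch and St\u aric\u a (2000) and Basrak et al.\ (2002). Zhang and Ling (2015) and Pedersen (2017) studied autoregressions with such errors, and Zhang et al.\ (2015) studied the autocovariances of long memory filters of them. Kokoszka and Taqqu (1996) estimated FARIMA models with independent heavy-tailed errors. Subsampling goes back to Politis and Romano (1994). It was applied to self-normalized means by Kokoszka and Wolf (2004), Bai et al.\ (2016) and Frederiksen et al.\ (2026), among others. The difficulty specific to our problem is that the score for $d$ involves the autocovariances at all lags $j$, with the non-summable weights $1/j$.

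Section~\ref{s2} presents the estimator and the assumptions. Section~\ref{s3} contains the limit theorems (Theorems~\ref{thrho} and~\ref{thsn}) and the modified test (Theorem~\ref{thsub}). Section~\ref{s4} states the optimality of the mixing rate (Theorem~\ref{thopt}). The proofs are in Appendix~\ref{app}, and Appendix~\ref{ex} checks the assumptions for GARCH errors.

\section{Assumptions and estimation procedure}\label{s2}

Put $k=p+q+1$. For $\theta=(\theta_1,\dots,\theta_{p+q},d)'$ let
\[
a_\theta(z)=1-\sum_{i=1}^p\theta_iz^i,\qquad b_\theta(z)=1-\sum_{i=1}^q\theta_{p+i}z^i,\qquad \pi_\theta(z)=(1-z)^d\frac{a_\theta(z)}{b_\theta(z)} .
\]
The parameter space $\Theta$ is any compact subset of $\R^k$ on which $a_\theta b_\theta$ has no zero in the closed unit disk. The true value is $\theta_0$, so that $a=a_{\theta_0}$ and $b=b_{\theta_0}$.

For a power series $f(z)=\sum_{j\geq0} f_jz^j$ and a sequence $x$, we write $f(L)_+x$ for the sequence with terms $\sum_{j=0}^{t-1}f_jx_{t-j}$, $t\ge1$. Note that $(fg)(L)_+=f(L)_+g(L)_+$. As in Boubacar Ma\"inassara et al.\ (2019a), the residuals and the least squares estimator are
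\[
\tilde\e(\theta)=\pi_\theta(L)_+X,\qquad \hat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta}Q_n(\theta),\qquad Q_n(\theta)=\frac1n\sum_{t=1}^n\tilde\e_t^2(\theta),
\]
with $\tilde\e_t(\theta)=0$ for $t\le0$. The null hypothesis consists of (A0) and the next three assumptions.
\begin{itemize}
\item[\bf(A1):] $(\e_t)_{t\in\Z}$ is a strictly stationary ergodic sequence.
\item[\bf(A2):] $\theta_0$ is interior to $\Theta$, the polynomials $a$ and $b$ are coprime, and $\deg a=p$ or $\deg b=q$.
\item[\bf(A3):] The observations $X_1,\dots,X_n$ have one of the following forms.
\begin{itemize}
\item[(i)] $X=(1/\pi_{\theta_0})(L)_+\e$, with any $d_0\in\R$.
\item[(ii)] $X=(1-L)_+^{-s}Y$, where $s\ge0$ is an integer and $Y$ is the stationary solution of \eqref{model} with memory parameter $d_0-s\in(-1/2,1/2)$.
\item[(iii)] $X_t=Y_t-n^{-1}\sum_{i=1}^nY_i$, with $Y$ as in (ii) and $s=0$.
\end{itemize}
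\end{itemize}
Case (i) is the usual definition of a fractional process of arbitrary order. Case (ii) with $s=0$ is the setting of BES. Case (iii) arises when a stationary series with unknown mean is centered by its sample mean.

We turn to the dependence of the errors. Let $\alpha(0)=1$. For $h\ge1$, let $\alpha(h)$ be the supremum of $|\Pp(A\cap A')-\Pp(A)\Pp(A')|$ over $A\in\sigma(\e_t,t\le0)$ and $A'\in\sigma(\e_t,t\ge h)$. For a random variable $\xi$ put $Q_\xi(u)=\inf\{x\ge0:\Pp(|\xi|>x)\le u\}$, and define
\[
\vartheta(h)=\int_0^{\alpha(h)}Q_{\e_0}^4(u)\,du .
\]
Any one of the following three conditions will be sufficient.
\begin{itemize}
\item[\bf(B1):] $\sum_{h\ge0}\log^2(h+2)\,\vartheta(h)<\infty$.
\item[\bf(B2):] $(\e_t)$ is a martingale difference sequence, and either $\E\e_0^4<\infty$ or its conditional variance is bounded.
\item[\bf(B3):] $(\e_t)$ is regularly varying with index $\kappa\in(2,4)$, and $\alpha(h)$ decays faster than any power of $h$. Moreover, with $u_n$ chosen so that $n\Pp(|\e_0|>u_n)\to1$, there are $\beta\in(0,2)$ and $\eta>0$ such that
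\begin{equation}\label{AC}
\lim_{h_0\to\infty}\limsup_{n\to\infty}\ n\sum_{h_0\le h\le n^\eta}\E\Big[\Big(\frac{|\e_0|}{u_n}\wedge1\Big)^\beta\Big(\frac{|\e_h|}{u_n}\wedge1\Big)^\beta\Big]=0 .
\end{equation}
\end{itemize}
Regular variation is meant in the sense of Basrak and Segers (2009). The function $\Pp(|\e_0|>x)$ is regularly varying with index $-\kappa$, and, given $|\e_0|>x$, the finite-dimensional laws of $(\e_t/|\e_0|)_{t\in\Z}$ converge as $x\to\infty$ to those of a process $(\Upsilon_t)_{t\in\Z}$. Condition \eqref{AC} is the anti-clustering condition of Bartkiewicz et al.\ (2011) and Matsui et al.\ (2023), applied to $|\e_t|^\beta$. It holds for every finitely dependent sequence with such tails: take $\kappa/2<\beta<2$ and $\eta<2\beta/\kappa-1$.

\begin{rem}
H\"older's inequality gives $\vartheta(h)\le\|\e_0\|_{4+\nu}^4\,\alpha(h)^{\nu/(4+\nu)}$ for every $\nu>0$. So (B1) is implied by \eqref{old}, even with $\log^2h$ in place of $h^2$. If $\alpha(h)\asymp h^{-s}$, then \eqref{old} requires $s>3(4+\nu)/\nu$, whereas $s>(4+\nu)/\nu$ is enough for (B1). For bounded errors, (B1) reads $\sum_h\log^2(h+2)\,\alpha(h)<\infty$.
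\end{rem}

\section{Diagnostic checking in weak FARIMA models}\label{s3}

Fix $m\ge1$. With $\hat e_t=\tilde\e_t(\hat\theta_n)$, set
\[
\hat\gamma(h)=\frac1n\sum_{t=h+1}^n\hat e_t\hat e_{t-h},\qquad\hat\gamma_m=(\hat\gamma(1),\dots,\hat\gamma(m))',\qquad\hat\rho_m=\hat\gamma_m/\hat\gamma(0).
\]

\subsection{Limit distribution of the residual autocorrelations}

Define vectors $\lambda_j\in\R^k$ by
\[
\sum_{j\ge1}\lambda_jz^j=\frac{\partial\log\pi_{\theta_0}(z)}{\partial\theta}=\Big(\frac{-z}{a(z)},\dots,\frac{-z^p}{a(z)},\frac{z}{b(z)},\dots,\frac{z^q}{b(z)},\log(1-z)\Big)' .
\]
Let $G=\sum_j\lambda_j\lambda_j'$ and $\Lambda_m=(\lambda_1,\dots,\lambda_m)'$. We show in Section~\ref{pf1} that $G$ is invertible. Put
\[
v_j=(\lambda_j',\1_{j=1},\dots,\1_{j=m})',\qquad T_t=\sum_{s=1}^t\sum_{j=1}^{s-1}v_j\e_s\e_{s-j},\qquad M=(-\Lambda_mG^{-1}\mid I_m).
\]
For a constant $K$ we have $|v_j|\le K/j$ and $|v_{j+1}-v_j|\le K/j^2$. The superscript $(1)$ will denote the first $k$ coordinates of a vector of $\R^{k+m}$. The observable counterparts of these quantities are
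\begin{gather*}
H_t(\theta)=\tilde\e_t(\theta)\Big(\frac{\partial\tilde\e_t(\theta)}{\partial\theta'},\tilde\e_{t-1}(\theta),\dots,\tilde\e_{t-m}(\theta)\Big)',\\
\hat\Psi_m=\frac1n\sum_{t=1}^n(\hat e_{t-1},\dots,\hat e_{t-m})'\frac{\partial\tilde\e_t(\hat\theta_n)}{\partial\theta'},\qquad
\hat J_n=\frac2n\sum_{t=1}^n\frac{\partial\tilde\e_t(\hat\theta_n)}{\partial\theta}\frac{\partial\tilde\e_t(\hat\theta_n)}{\partial\theta'},\\
\hat M=(-2\hat\Psi_m\hat J_n^{-1}\mid I_m),\qquad \hat S_t=\sum_{s=1}^t\big(\hat MH_s(\hat\theta_n)-\hat\gamma_m\big).
\end{gather*}
Our first result reduces the whole problem to the study of $T_t$. It needs no mixing condition and no moment beyond the second.

\begin{prop}\label{prexp}
Under (A0)--(A3), we have $\hat\theta_n\to\theta_0$, $\hat\gamma(0)\to\sigma^2$ and $\hat M\to M$ in probability. Moreover, each of
\[
\big|n(\hat\theta_n-\theta_0)+\sigma^{-2}G^{-1}T_n^{(1)}\big|,\qquad|n\hat\gamma_m-MT_n|,\qquad\max_{t\le n}\Big|\hat S_t-\hat M\Big(T_t-\frac tnT_n\Big)\Big|
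\]
is $\op(1)|T_n|+\Op(\log^3n)$.
\end{prop}

We identify a path $z:[0,1]\to\R^N$ with the element $(z,z(1))$ of the Hilbert space $\Hh=L^2([0,1];\R^N)\times\R^N$; the dimension $N$ will be clear from the context. Convergence in law is written $\Rightarrow$. Let
\[
\tau_n=\sqrt n\quad\text{under (B1) or (B2)},\qquad\tau_n=u_n^2\quad\text{under (B3)}.
\]
In the second case $\tau_n$ is regularly varying with index $2/\kappa\in(1/2,1)$. The limit is then described by the cluster measure and a quadratic map on sequences:
\[
\nu_*(A)=\int_0^\infty\Pp\Big(y\Upsilon\in A,\ \sup_{t<0}|\Upsilon_t|<1,\ \sup_{t>0}|\Upsilon_t|\le1\Big)\frac{\kappa\,dy}{y^{\kappa+1}},\qquad\Phi(x)=\sum_{t\in\Z}\sum_{j\ge1}v_jx_tx_{t-j}.
\]

\begin{prop}\label{prT}
Assume (A0), (A1) and one of (B1)--(B3). Then $\tau_n^{-1}T_{\lfloor n\cdot\rfloor}\Rightarrow W$ in $\Hh$, where $W$ is a centered L\'evy process.
\begin{itemize}
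\item[(a)] Under (B1) or (B2), $W$ is a Brownian motion with covariance matrix
\[
\Omega=\lim_{J\to\infty}\sum_{j,j'\le J}v_jv_{j'}'\sum_{h\in\Z}\E[\e_0\e_{-j}\e_h\e_{h-j'}].
\]
\item[(b)] Under (B3), $W$ is $\kappa/2$-stable, possibly degenerate, and $\E e^{\mathrm iy'W(1)}=e^{\psi(y)}$ with
\[
\psi(y)=\int\big(e^{\mathrm iy'\Phi(x)}-1-\mathrm iy'\Phi(x)\big)\,\nu_*(dx).
\]
\end{itemize}
\end{prop}

Write $Z=MW$. Since $\log^3n=\mathrm o(\tau_n)$, the two propositions and Slutsky's lemma give our first main result.

\begin{thm}\label{thrho}
Under (A0)--(A3) and one of (B1)--(B3),
\[
\frac n{\tau_n}\begin{pmatrix}\hat\theta_n-\theta_0\\ \hat\rho_m\end{pmatrix}\Rightarrow\frac1{\sigma^2}\begin{pmatrix}-G^{-1}W^{(1)}(1)\\ Z(1)\end{pmatrix}.
\]
In particular, $\sqrt n\hat\rho_m\Rightarrow\mathcal N(0,\sigma^{-4}M\Omega M')$ under (B1) or (B2).
\end{thm}

\begin{rem}
The Gaussian limit is the one in Theorem~2 of BES, whose matrices $J$ and $\Psi_m$ equal $2\sigma^2G$ and $\sigma^2\Lambda_m$. In all cases, the Box--Pierce and Ljung--Box statistics multiplied by $n/\tau_n^2$ converge in law to $\sigma^{-4}|Z(1)|^2$. Under (B3) they therefore diverge under the null hypothesis, unless $Z=0$.
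\end{rem}

\subsection{Limit distribution of the self-normalized statistic}

The statistic of BES is
\[
\QSN=n\hat\gamma_m'\hat C_m^{-1}\hat\gamma_m,\qquad\hat C_m=\frac1{n^2}\sum_{t=1}^n\hat S_t\hat S_t' .
\]
For $z\in\Hh$ define
\[
V(z)=\int_0^1\big(z(r)-rz(1)\big)\big(z(r)-rz(1)\big)'dr,\qquad\mathcal Q(z)=z(1)'V(z)^{-1}z(1).
\]
When a nonnegative matrix $C$ is singular, $y'C^{-1}y$ stands for $\sup_x(x'y)^2/x'Cx$, with $0/0=0$. Let $\mathcal U_m$ be the value of $\mathcal Q$ at a standard $m$-dimensional Brownian motion. Its quantiles are tabulated in Lobato (2001). We need a nondegeneracy condition.
\begin{itemize}
\item[\bf(N):] There is no $x\in\R^m\setminus\{0\}$ such that $x'Z(1)=0$ almost surely.
\end{itemize}
The proof in BES uses a positive definite long-run covariance matrix, which implies (N). Their assumption that the errors have a density is not needed here.

\begin{thm}\label{thsn}
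Under the assumptions of Theorem~\ref{thrho} and (N), the matrix $\hat C_m$ is invertible with probability tending to one, and
\[
\QSN\Rightarrow\mathcal Q(Z).
\]
The limit is finite and has no atoms. Under (B1) or (B2) it has the law of $\mathcal U_m$.
\end{thm}

Under (B3) the limit depends on the errors, and the tabulated values can be far too small.

\begin{prop}\label{prfail}
Let $p=q=0$ and $m=1$. For all $c,\delta>0$ there is a one-dependent martingale difference noise satisfying (A0), (A1), (B3) and (N) for which $\lim_n\Pp(\QSN>c)>1-\delta$ under the null hypothesis.
\end{prop}

\subsection{A modified portmanteau test}

We estimate the law of $\mathcal Q(Z)$ from the increments of $\hat S_t$, so the model is fitted only once. For $z_1,\dots,z_B\in\R^m$ let
\[
\mathcal Q_B(z)=z_B'\Big\{\frac1B\sum_{t=1}^B\Big(z_t-\frac tBz_B\Big)\Big(z_t-\frac tBz_B\Big)'\Big\}^{-1}z_B .
\]
Given a block length $B=B_n$, define
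\[
\hat Q_i=\mathcal Q_B\big((\hat S_{i+t}-\hat S_i)_{1\le t\le B}\big),\qquad\hat p_n=\frac1{n-B+1}\sum_{i=0}^{n-B}\1\{\hat Q_i\ge\QSN\}.
\]

\begin{thm}\label{thsub}
Suppose that the assumptions of Theorem~\ref{thsn} hold and that $\alpha(h)\to0$, which is automatic under (B1) or (B3). If $B\to\infty$ and $B\log^2n/n\to0$, then
\[
\sup_x\Big|\frac1{n-B+1}\sum_{i=0}^{n-B}\1\{\hat Q_i\le x\}-\Pp(\mathcal Q(Z)\le x)\Big|\to0\quad\text{in probability}.
\]
Consequently $\Pp(\hat p_n\le u)\to u$ for every $u\in(0,1)$.
\end{thm}

\begin{rem}
In the Gaussian regime, the test based on $\hat p_n$ and the test of BES take the same decision with probability tending to one. This remains true under contiguous alternatives, so the modification costs no local power. Our results for heavy tails do not cover the boundary $\kappa=4$ or errors with infinite variance. Under (B3), condition (N) requires the extremes to cluster; independent errors with finite variance fall under (B2) instead.
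\end{rem}

\section{Optimality of the mixing rate}\label{s4}

For bounded errors, $\sum_h\alpha(h)<\infty$ is enough for the asymptotic normality of any finite set of autocovariances of the noise. The next theorem shows that the estimation of $d$ requires the full factor $\log^2h$ in (B1). Since $G$ is invertible, $\Lambda_m$ has rank $k$ for all large $m$. When $p=q=0$ this holds for every $m\ge1$.

\begin{thm}\label{thopt}
Let $w(h)\ge0$ satisfy $w(h)=\mathrm o(\log^2h)$. There exist integers $n_i\to\infty$ and a noise with values in $\{-1,1\}$, satisfying (A0), (A1) and
\[
\sum_{h}(1+w(h))\,\alpha(h)<\infty,
\]
with the following property. If (A2) and (A3) hold and $\Lambda_m$ has rank $k$, then along $n=n_i$
\[
\sqrt n\,|\hat\rho_m|\to\infty\quad\text{and}\quad\QSN\to\infty\qquad\text{in probability}.
\]
\end{thm}

Renewal constructions are a classical source of counterexamples under mixing (Davydov, 1973; Doukhan et al., 1994), and Herrndorf (1983) gave an uncorrelated mixing sequence that violates the central limit theorem. In our construction, very rare long blocks with positive correlations are exactly compensated by short blocks with negative correlations. A sample of size $n_i$ typically contains the short blocks and misses the long ones. The resulting bias is spread over many lags, and the weights $1/j$ multiply it by a logarithm.

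\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Bai, S., Taqqu, M.S. and Zhang, T. (2016). A unified approach to self-normalized block sampling. \emph{Stochastic Process. Appl.} 126.
\item Bartkiewicz, K., Jakubowski, A., Mikosch, T. and Wintenberger, O. (2011). Stable limits for sums of dependent infinite variance random variables. \emph{Probab. Theory Related Fields} 150.
\item Basrak, B., Davis, R.A. and Mikosch, T. (2002). Regular variation of GARCH processes. \emph{Stochastic Process. Appl.} 99.
\item Basrak, B., Planini\'c, H. and Soulier, P. (2018). An invariance principle for sums and record times of regularly varying stationary sequences. \emph{Probab. Theory Related Fields} 172.
\item Basrak, B. and Segers, J. (2009). Regularly varying multivariate time series. \emph{Stochastic Process. Appl.} 119.
\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
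\item Boubacar Ma\"inassara, Y., Esstafa, Y. and Saussereau, B. (2019a). Estimating FARIMA models with uncorrelated but non-independent error terms. arXiv:1910.07213.
\item Boubacar Ma\"inassara, Y., Esstafa, Y. and Saussereau, B. (2019b). Diagnostic checking in FARIMA models with uncorrelated but non-independent error terms. arXiv:1912.00013.
\item Boubacar Ma\"inassara, Y. and Saussereau, B. (2018). Diagnostic checking in multivariate ARMA models with dependent errors using normalized residual autocorrelations. \emph{J. Amer. Statist. Assoc.} 113.
\item Box, G.E.P. and Pierce, D.A. (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{J. Amer. Statist. Assoc.} 65.
\item Buritic\'a, G., Mikosch, T. and Wintenberger, O. (2021). Large deviations of $\ell^p$-blocks of regularly varying time series and applications to cluster inference. arXiv:2106.12822.
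\item Cavaliere, G., Nielsen, M.\O. and Taylor, A.M.R. (2017). Quasi-maximum likelihood estimation and bootstrap inference in fractional time series models with heteroskedasticity of unknown form. \emph{J. Econometrics} 198.
\item Cissokho, Y. and Kulik, R. (2020). Estimation of cluster functionals for regularly varying time series: sliding blocks estimators. arXiv:2005.11378.
\item Davis, R.A. and Mikosch, T. (1998). The sample autocorrelations of heavy-tailed processes with applications to ARCH. \emph{Ann. Statist.} 26.
\item Davydov, Yu.A. (1973). Mixing conditions for Markov chains. \emph{Theory Probab. Appl.} 18.
\item Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30.
\item Francq, C., Roy, R. and Zako\"ian, J.-M. (2005). Diagnostic checking in ARMA models with uncorrelated errors. \emph{J. Amer. Statist. Assoc.} 100.
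\item Frederiksen, J.F., Matsui, M. and Pedersen, R.S. (2026). Heavy tails and predictive ability testing. arXiv:2605.16866.
\item Granger, C.W.J. and Joyeux, R. (1980). An introduction to long-memory time series models and fractional differencing. \emph{J. Time Ser. Anal.} 1.
\item Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. \emph{Ann. Probab.} 11.
\item Hosking, J.R.M. (1981). Fractional differencing. \emph{Biometrika} 68.
\item Hualde, J. and Robinson, P.M. (2011). Gaussian pseudo-maximum likelihood estimation of fractional time series models. \emph{Ann. Statist.} 39.
\item Kokoszka, P. and Taqqu, M.S. (1996). Parameter estimation for infinite variance fractional ARIMA. \emph{Ann. Statist.} 24.
\item Kokoszka, P. and Wolf, M. (2004). Subsampling the mean of heavy-tailed dependent observations. \emph{J. Time Ser. Anal.} 25.
\item Kulik, R. and Soulier, P. (2020). \emph{Heavy-Tailed Time Series}. Springer.
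\item Li, W.K. and McLeod, A.I. (1986). Fractional time series modelling. \emph{Biometrika} 73.
\item Ljung, G.M. and Box, G.E.P. (1978). On a measure of lack of fit in time series models. \emph{Biometrika} 65.
\item Lobato, I.N. (2001). Testing that a dependent process is uncorrelated. \emph{J. Amer. Statist. Assoc.} 96.
\item Matsui, M., Mikosch, T. and Wintenberger, O. (2023). Self-normalized partial sums of heavy-tailed time series. arXiv:2303.17221.
\item Mikosch, T. and St\u aric\u a, C. (2000). Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. \emph{Ann. Statist.} 28.
\item Nielsen, M.\O. (2015). Asymptotics for the conditional-sum-of-squares estimator in multivariate fractional time-series models. \emph{J. Time Ser. Anal.} 36.
\item Pedersen, R.S. (2017). Robust inference in conditionally heteroskedastic autoregressions. MPRA Paper 81979.
\item Politis, D.N. and Romano, J.P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22.
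\item Rio, E. (1993). Covariance inequalities for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 29.
\item Shao, X. (2010). Nonstationarity-extended Whittle estimation. \emph{Econometric Theory} 26.
\item Shao, X. (2011). Testing for white noise under unknown dependence and its applications to diagnostic checking for time series models. \emph{Econometric Theory} 27.
\item Zhang, R. and Ling, S. (2015). Asymptotic inference for AR models with heavy-tailed G-GARCH noises. \emph{Econometric Theory} 31.
\item Zhang, R., Sin, C.-Y. and Ling, S. (2015). On functional limits of short- and long-memory linear processes with GARCH(1,1) noises. \emph{Stochastic Process. Appl.} 125.
\end{list}}

\appendix
\section{Proofs}\label{app}

The letter $K$ denotes a constant that does not depend on $n$ and may change at each occurrence. For random variables, $\|\cdot\|_2$ is the $L^2$ norm. For sequences, $|x|_n^2=n^{-1}\sum_{t=1}^nx_t^2$. For power series, $\langle f,g\rangle=\sum_jf_jg_j$.

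\subsection{Preliminary results}

We use the following known results.
\begin{itemize}
\item[(R1)] (Rio, 1993.) If the strong mixing coefficient between $\xi$ and $\xi'$ is at most $\alpha$, then $|\mathrm{Cov}(\xi,\xi')|\le2\int_0^{2\alpha}Q_\xi(u)Q_{\xi'}(u)\,du$. For bounded variables this is at most $4\alpha\|\xi\|_\infty\|\xi'\|_\infty$.
\item[(R2)] Let $(Y_t)$ be a real, centered, strictly stationary sequence. Suppose that its mixing coefficients satisfy $\sum_{h\ge0}\int_0^{\alpha_Y(h)}Q_{Y_0}^2(u)\,du<\infty$ (Doukhan et al., 1994), or that it is an ergodic square integrable martingale difference sequence (Billingsley, 1999, Section~18). Then $\sum_h\E Y_0Y_h$ converges absolutely, and $n^{-1/2}\sum_{t\le n\cdot}Y_t$ converges in the Skorokhod space to a Brownian motion with this variance.
\item[(R3)] (Basrak et al., 2018; Kulik and Soulier, 2020, Chapter~6; see also Cissokho and Kulik, 2020, Proposition~3.4.) Let $(\e_t)$ be stationary and regularly varying, with $u_n$ as in (B3). Let $r_n\to\infty$ and $r_n/n\to0$. Suppose that for all $x,y>0$
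\[
\lim_{h_0\to\infty}\limsup_n\Pp\Big(\max_{h_0\le|h|\le r_n}|\e_h|>xu_n\ \Big|\ |\e_0|>yu_n\Big)=0 .
\]
Then $\nu_*$ is a nonzero measure on the space $c_0(\Z)$ of sequences tending to zero, and
\[
\frac n{r_n}\E F\big(u_n^{-1}(\dots,0,\e_1,\dots,\e_{r_n},0,\dots)\big)\to\int F\,d\nu_*
\]
for every bounded shift-invariant $F$ on $c_0(\Z)$ that is continuous for the supremum norm and vanishes near $0$.
\item[(R4)] (Billingsley, 1999, Theorem~3.2.) In $\Hh$, suppose that $\xi_n^J\Rightarrow\xi^J$ for each $J$, that $\xi^J\Rightarrow\xi$, and that $\lim_J\limsup_n\Pp(\|\xi_n-\xi_n^J\|>\delta)=0$ for all $\delta>0$. Then $\xi_n\Rightarrow\xi$.
\end{itemize}

Put $e=\tilde\e(\theta_0)$, $\zeta_t=e_t-\e_t$ and $\phi_\theta=\pi_\theta/\pi_{\theta_0}$. Then $\tilde\e(\theta)=\phi_\theta(L)_+e$ for all $\theta$. Recall that if a rational function $R$ has no pole in the closed unit disk, the coefficients of $(1-z)^dR(z)$ are $\mathrm O(j^{-1-d})$. Each differentiation in $d$ costs a factor $\log j$, and these bounds are locally uniform in the parameters.

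\begin{lem}\label{leminit}
Under (A0) and (A3),
\begin{equation}\label{smooth}
\|\zeta_t\|_2\le Kt^{-1/2}\quad(1\le t\le n),\qquad\|\zeta_{t+1}-\zeta_t\|_2\le Kt^{-3/2}\quad(1\le t<n).
\end{equation}
\end{lem}

\begin{proof}
In case (i), $\zeta=0$. In case (ii), put $d=d_0-s$ and $\pi(z)=(1-z)^da(z)/b(z)$. Then $e=\pi(L)_+Y$, and $\e_t=\sum_{j\ge0}\pi_jY_{t-j}$ in $L^2$ by invertibility. Hence $\zeta_t=-\sum_{j\ge t}\pi_jY_{t-j}\to0$ in $L^2$. Moreover
\[
\zeta_{t+1}-\zeta_t=-\sum_{h\ge0}g_{t+1+h}Y_{-h},\qquad g_j=\pi_j-\pi_{j-1}=\mathrm O(j^{-2-d}),\qquad g_j-g_{j-1}=\mathrm O(j^{-3-d}).
\]
Summation by parts gives $|\sum_hg_{t+1+h}e^{\mathrm ih\omega}|\le K\min(t^{-1-d},t^{-2-d}/|\omega|)$. The spectral density of $Y$ is at most $K|\omega|^{-2d}$. Integrating separately over $|\omega|\le1/t$ and $|\omega|>1/t$, we get $\|\zeta_{t+1}-\zeta_t\|_2^2\le Kt^{-3}$. The bound on $\|\zeta_t\|_2$ follows by summing the increments from $t$ to infinity.

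In case (iii), $\zeta_t$ has the additional term $-\bar Y_n\sum_{j<t}\pi_j$, where $\bar Y_n$ is the sample mean. This term satisfies \eqref{smooth} because $\|\bar Y_n\|_2\le Kn^{d-1/2}\le Kt^{d-1/2}$, $\sum_{j<t}\pi_j=\mathrm O(t^{-d})$ and $\pi_t=\mathrm O(t^{-1-d})$.
\end{proof}

\begin{lem}\label{lemabel}
Assume (A0), and let $\xi_1,\dots,\xi_n$ be random variables satisfying the bounds \eqref{smooth}. Then, for $n\ge2$ and uniformly in $i\in\Z$,
\[
\E\max_{t\le n}\Big|\sum_{s=1}^t\e_{s+i}\xi_s\Big|\le K\log^2n .
\]
\end{lem}

\begin{proof}
Let $I=[2^l,2^{l+1})\cap[1,n]$ be nonempty and let $P_t=\sum_{s\in I,s\le t}\e_{s+i}$. Summation by parts gives
\[
\max_{t\in I}\Big|\sum_{s\in I,\,s\le t}\e_{s+i}\xi_s\Big|\le2\max_{t\in I}|P_t|\,\Big(|\xi_{2^l}|+\sum_{s,s+1\in I}|\xi_{s+1}-\xi_s|\Big).
\]
The Rademacher--Menshov inequality for orthogonal variables bounds the $L^2$ norm of $\max|P_t|$ by $K(l+1)2^{l/2}$. The last factor has $L^2$ norm at most $K2^{-l/2}$. We apply the Cauchy--Schwarz inequality and sum over $l\le\log_2n$.
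\end{proof}

\begin{lem}\label{lemlln}
Assume (A0), (A1) and (A3). Let $\eta\in(0,1/2)$ and $\Theta_\eta=\{\theta\in\Theta:d\ge d_0-1/2+\eta\}$. If the coefficients of $f$ and $g$ are $\mathrm O(j^{-1/2-\eta/2})$, then
\[
\max_{t\le n}\Big|\frac1n\sum_{s=1}^t(f(L)_+e)_s(g(L)_+e)_s-\frac tn\sigma^2\langle f,g\rangle\Big|=\op(1).
\]
If $f$ and $g$ are partial derivatives of $\phi_\theta$ in $\theta$ of order $\ge0$, multiplied by powers of $z$, the convergence is uniform on $\Theta_\eta$.
\end{lem}

\begin{proof}
By (A0), $\E|f(L)_+\e|_n^2\le\sigma^2\langle f,f\rangle$. By Lemma~\ref{leminit},
\[
\|(f(L)_+\zeta)_t\|_2\le K\sum_{j<t}(1+j)^{-1/2-\eta/2}(t-j)^{-1/2}\le Kt^{-\eta/2}.
\]
By the Cauchy--Schwarz inequality we may therefore replace $e$ by $\e$, and then $f$ and $g$ by polynomials, with an error whose expectation is arbitrarily small for large $n$. For polynomials the claim follows from the ergodic theorem.

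Now cover $\Theta_\eta$ by finitely many closed cubes on which $d>d_0-1/2+3\eta/4$ and $a_\theta b_\theta$ has no zero in the closed unit disk. On these cubes every derivative of $\phi_\theta$ has coefficients $\mathrm O(j^{-1/2-\eta/2})$, uniformly in $\theta$. A smooth function $F$ on a cube, with values in a normed space, satisfies $\sup\|F\|\le K\sum_{\iota\in\{0,1\}^k}\int\|\partial^\iota F\|$. With the two bounds above, this gives $\E\sup_\theta|f_\theta(L)_+e|_n\le K$ for each of the families $f_\theta$ considered. The averages in the lemma are thus Lipschitz in $\theta$ on each cube, with a constant $\Op(1)$ that does not depend on $t$. So pointwise convergence implies uniform convergence.
\end{proof}

\subsection{Proof of Proposition~\ref{prexp}}\label{pf1}

\step{Step 1: identification}
Suppose that $Ab=A_1a$ for polynomials with $\deg A\le p$ and $\deg A_1\le q$. By (A2), $(A,A_1)=c\,(a,b)$ for a constant $c$. If $\phi_\theta\equiv1$, the behaviour at $z=1$ gives $d=d_0$, and the preceding fact gives $\theta=\theta_0$. If $x'\lambda_j=0$ for all $j$, then $x_k=0$ because $\log(1-z)$ is not rational. The same fact, now with $A(0)=A_1(0)=0$, gives $x=0$. Hence $G$ is invertible.

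\step{Step 2: consistency}
By Lemma~\ref{lemlln}, $Q_n(\theta)\to\sigma^2\langle\phi_\theta,\phi_\theta\rangle$ uniformly on $\Theta_\eta$, in probability. The limit is continuous. Since $\phi_\theta(0)=1$, it attains its minimum $\sigma^2$ only at $\theta_0$.

For $\theta\in\Theta\setminus\Theta_\eta$, the function
\[
\frac{(1-z)^{-1/2+\eta}}{\phi_\theta(z)}=(1-z)^{d_0-d-1/2+\eta}\,\frac{a(z)b_\theta(z)}{a_\theta(z)b(z)}
\]
has a positive and bounded exponent. Its modulus on the unit disk is therefore at most a constant $K_0$ that depends on neither $\theta$ nor $\eta$. By Parseval's identity the corresponding truncated filter has norm at most $K_0$. Hence
\[
\inf_{\theta\in\Theta\setminus\Theta_\eta}Q_n(\theta)\ge K_0^{-2}\big|(1-L)_+^{-1/2+\eta}e\big|_n^2 .
\]
By Lemma~\ref{lemlln}, the right side converges in probability to $K_0^{-2}\sigma^2$ times the sum of the squared coefficients of $(1-z)^{-1/2+\eta}$. This sum tends to infinity as $\eta\to0$, because the coefficients of $(1-z)^{-1/2}$ are not square summable. Fix $\eta$ such that the limit exceeds $2\sigma^2$. Then $\Pp(\hat\theta_n\in\Theta_\eta)\to1$, and so $\hat\theta_n\to\theta_0$ in probability.

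We have $\phi_{\theta_0}=1$ and $\partial\phi_{\theta_0}/\partial\theta=\sum_j\lambda_jz^j$. Lemma~\ref{lemlln} now gives $\hat\gamma(0)\to\sigma^2$, $\hat\Psi_m\to\sigma^2\Lambda_m$ and $\hat J_n\to2\sigma^2G$. Thus $\hat M\to M$.

\step{Step 3: the initial values}
Let $F_t(\theta)=\sum_{s\le t}H_s(\theta)$. Since $H_s(\theta_0)=e_s\sum_{j<s}v_je_{s-j}$,
\begin{equation}\label{init}
F_t(\theta_0)-T_t=\sum_{j<t}v_j\sum_{j<s\le t}(\e_s\zeta_{s-j}+\zeta_s\e_{s-j}+\zeta_s\zeta_{s-j}).
\end{equation}
By Lemmas~\ref{leminit} and~\ref{lemabel}, the maximum over $t\le n$ of the modulus of the inner sum has expectation at most $K\log^2n$, uniformly in $j$. Hence $\max_t|F_t(\theta_0)-T_t|=\Op(\log^3n)$.

\step{Step 4: Taylor expansion}
Let $D=(G\mid\Lambda_m')'$, so that $MD=0$. The derivatives of $\phi_\theta$ of positive order have no constant term. Lemma~\ref{lemlln} therefore shows that $n^{-1}\partial F_t/\partial\theta'=(t/n)\sigma^2D+\op(1)$, uniformly in $t\le n$ and on the segment from $\theta_0$ to $\hat\theta_n$. Uniformly in $t$, we obtain
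\begin{equation}\label{taylor}
F_t(\hat\theta_n)=T_t+t\sigma^2D(\hat\theta_n-\theta_0)+\op(1)\,n|\hat\theta_n-\theta_0|+\Op(\log^3n).
\end{equation}
With probability tending to one, $\hat\theta_n$ is interior to $\Theta$, and then $F_n^{(1)}(\hat\theta_n)=0$. The first $k$ coordinates of \eqref{taylor} at $t=n$ give the expansion of $\hat\theta_n$. The remainder in \eqref{taylor} is consequently $\op(1)|T_n|+\Op(\log^3n)$. On the same event,
\[
n\hat\gamma_m=MF_n(\hat\theta_n)=\hat MF_n(\hat\theta_n),\qquad\hat S_t=\hat M\Big(F_t(\hat\theta_n)-\frac tnF_n(\hat\theta_n)\Big).
\]
Substituting \eqref{taylor} gives the other two expansions.\qed

\subsection{Proof of Proposition~\ref{prT}(a)}

Let $T_t^J$ be the part of $T_t$ with lags $j\le J$.

\step{Step 1: finitely many lags}
Up to finitely many initial terms, $T_t^J$ is the partial sum of the stationary sequence $Y_t=\e_t\sum_{j\le J}v_j\e_{t-j}$. Under (B1), $\alpha_Y(h+J)\le\alpha(h)$ and $Q_{|Y_0|}(u)\le KQ_{\e_0}^2(u/(J+1))$. Under (B2), $(Y_t)$ is an ergodic square integrable martingale difference sequence. In both cases (R2) applies to every linear combination $x'Y_t$. This gives tightness of the vector process and Gaussian limits for its increments. Under (B1) the increments are asymptotically independent by mixing. Under (B2) their joint convergence follows from the martingale central limit theorem and the ergodic theorem. Thus $n^{-1/2}T^J_{\lfloor n\cdot\rfloor}$ converges to a Brownian motion with covariance $\Omega_J=\lim_nn^{-1}\mathrm{Var}(T_n^J)$, which is the $J$th term in the definition of $\Omega$.

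It remains to prove that
\begin{equation}\label{tail}
\E|T_t-T_t^J|^2\le t\delta_J\quad\text{for all }t,\qquad\text{with }\delta_J\to0 .
\end{equation}
Indeed, \eqref{tail} shows that $(x'\Omega_Jx)^{1/2}$ is a Cauchy sequence for every $x$, and (R4) then gives the result.

\step{Step 2: the remaining lags under (B2)}
The increments of $T_t-T_t^J$ are orthogonal, and
\[
\E\Big|\e_s\sum_{J<j<s}v_j\e_{s-j}\Big|^2\le K\sum_{j>J}|v_j|^2 .
\]
This bound follows by conditioning if the conditional variance is bounded, and from the Cauchy--Schwarz and Burkholder inequalities if $\E\e_0^4<\infty$. So \eqref{tail} holds.

\step{Step 3: the remaining lags under (B1)}
For $j,j'\ge1$, (A0) gives
\[
\E[\e_0\e_{-j}\e_h\e_{h-j'}]=\sigma^4\1_{h=0,\,j=j'}+c(j,j',h),
\]
where $c(j,j',h)$ is the joint cumulant of the four variables. Sort the four times, and let $g(j,j',h)\ge1$ be the largest gap between consecutive ones. Variables on different sides of this gap are uncorrelated. The cumulant is therefore the covariance between the product of the variables on the left and the product of those on the right. A product of $l\le3$ errors has quantile function at most $Q_{\e_0}^l(u/3)$. By (R1),
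\[
|c(j,j',h)|\le6\,\vartheta(g(j,j',h)).
\]
If $g(j,j',h)\le g$, then $j$, $j'$ and $|h|$ are at most $3g$. Hence
\[
\sum_{g(j,j',h)\le g}\frac1{jj'}\le(6g+1)\Big(\sum_{j\le3g}\frac1j\Big)^2\le K\sum_{i=1}^g\log^2(i+2).
\]
Since $\vartheta$ decreases to zero, summation by parts gives
\[
\sum_{j,j',h}\frac{|c(j,j',h)|}{jj'}\le K\sum_{g\ge1}\big(\vartheta(g)-\vartheta(g+1)\big)\sum_{i=1}^g\log^2(i+2)=K\sum_{i\ge1}\log^2(i+2)\vartheta(i)<\infty .
\]
So \eqref{tail} holds with $\delta_J=K\sum_{j>J}j^{-2}+K\sum_{j,j'>J}\sum_h|c(j,j',h)|/(jj')$.\qed

\subsection{Proof of Proposition~\ref{prT}(b)}

We measure blocks of errors in an $\ell^\beta$ norm, a point of view developed by Buritic\'a et al.\ (2021). Condition \eqref{AC} is preserved when $\beta$ increases or $\eta$ decreases. Fix $\kappa'\in(2,\kappa)$. We may assume that
\[
\kappa/2<\beta<2,\qquad\mu:=\frac2{1/\beta+1/\kappa'}>2,\qquad\eta<4/\kappa-1 .
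\]
Note that $\mu\le2\beta\le4$. Put $l=\lfloor n^{\eta/2}\rfloor$ and $N(x)=\|x\|_{\ell^\beta}$. With $\beta^*=\beta/(2\beta-2)$, Young's inequality reads
\begin{equation}\label{young}
\sum_{t,j}|c_j||x_t||x'_{t-j}|\le\|c\|_{\ell^{\beta^*}}N(x)N(x').
\end{equation}
Since $\beta<2$, we have $\beta^*>1$. So $(v_j)$ belongs to $\ell^{\beta^*}$, although it is not summable.

\step{Step 1: moments of a block}
Define
\[
A_\delta(x)=\sum_t(|x_t|\wedge\delta)^\beta,\qquad C(x)=\sum_t|x_t|^{\kappa'}\1_{|x_t|>1}.
\]
For an interval $I$ with $|I|\le n^\eta$, let $x^I=(u_n^{-1}\e_t\1_{t\in I})_{t\in\Z}$. Karamata's theorem gives $\limsup_nn\E(|\e_0/u_n|\wedge\delta)^{2\beta}\le K\delta^{2\beta-\kappa}$ and $\E C(x^I)\le K|I|/n$. Expand $A_\delta^2$. Use the Cauchy--Schwarz inequality for lags below $h_0$ and \eqref{AC} for the other lags. This gives
\begin{equation}\label{Adelta}
\E A_1^2(x^I)\le K|I|/n,\qquad\lim_{\delta\to0}\limsup_n\frac n{l^2}\E A_\delta^2(x^{[1,l^2]})=0 .
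\end{equation}
At most $A_1$ coordinates of $x$ exceed one in modulus. By H\"older's inequality and the definition of $\mu$,
\[
\Big(\sum_t|x_t|^\beta\1_{|x_t|>1}\Big)^{\mu/\beta}\le(A_1^2)^{1-\mu/\kappa'}C^{\mu/\kappa'}\le A_1^2+C .
\]
Either $N^\beta\le2A_1$, or $N^\beta$ is at most twice the sum on the left. Since $N^\mu\wedge N^4\le N^{2\beta}$, in both cases $N^\mu\wedge N^4\le4(A_1^2+C)$. Hence
\begin{equation}\label{block}
\E\big[(N^\mu\wedge N^4)(x^I)\big]\le K|I|/n .
\end{equation}

\step{Step 2: the characteristic function of a block}
Let $\Phi_l$ be the part of $\Phi$ with lags $j\le l$. Fix $y$ and put $f(w)=e^{\mathrm iy'w}-1-\mathrm iy'w$, so that
\[
|f(w)-f(\bar w)|\le K\min(1,|w|+|\bar w|)\,|w-\bar w| .
\]
Let $\nu_n=nl^{-2}\Pp(x^{[1,l^2]}\in\cdot)$. We claim that
\begin{equation}\label{cf}
\int f(\Phi_l)\,d\nu_n\to\int f(\Phi)\,d\nu_*=\psi(y).
\end{equation}
By \eqref{AC} and Markov's inequality, (R3) applies with $r_n=l^2$. Define $x^\delta_t=\mathrm{sign}(x_t)(|x_t|-\delta)_+$. The map $x\mapsto x^\delta$ is continuous from $c_0(\Z)$ to $\ell^\beta$ and vanishes near $0$.

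Put $g=N^2\wedge N^4$. By \eqref{block}, $\int g\,d\nu_n\le K$. Apply (R3) to bounded truncations of $g(x^\delta)$ and use monotone convergence. This shows that $\int g\,d\nu_*<\infty$. In particular $\Phi$ is defined $\nu_*$-almost everywhere, and $\psi$ is finite because $|f(\Phi)|\le Kg$. Since $\mu>2$, \eqref{block} also gives the uniform integrability needed to deduce from (R3) that
\[
\int f(\Phi(x^\delta))\,\nu_n(dx)\to\int f(\Phi(x^\delta))\,\nu_*(dx).
\]
Now $N(x-x^\delta)=A_\delta^{1/\beta}\le N$. For $\omega\in(0,1)$, \eqref{young} gives
\[
|f(\Phi(x))-f(\Phi(x^\delta))|\le K(N\wedge N^3)A_\delta^{1/\beta}\le K\omega g+K\omega^{-4}A_\delta^2 .
\]
The last bound is clear if $A_\delta^{1/\beta}\le\omega N$, and otherwise it follows from $g\le N^{2\beta}$. By \eqref{Adelta}, the $\nu_n$-integral of the left side vanishes as $n\to\infty$ and then $\delta\to0$. Its $\nu_*$-integral vanishes as $\delta\to0$ by dominated convergence. Finally, $|f(\Phi)-f(\Phi_l)|\le K\|(v_j)_{j>l}\|_{\ell^{\beta^*}}\,g$. This proves \eqref{cf}.

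The measure $\nu_*$ is homogeneous of degree $-\kappa$ and $\Phi$ is quadratic. Thus $\psi(cy)=c^{\kappa/2}\psi(y)$ for $c>0$, and $\psi$ is the exponent of a centered $\kappa/2$-stable L\'evy process $W$.

\step{Step 3: the lags $j\le l$}
Cut $\Z$ into consecutive cells of length $l$, one of which starts at $1$. Let $N_i=N(x^I)$, where $I$ is the union of cell $i$ and the preceding cell. For a set $\mathcal A$ of pairs $(t,j)$ with $1\le t\le n$ and $1\le j\le l$, put
\[
\Sigma(\mathcal A)=\tau_n^{-1}\sum_{(t,j)\in\mathcal A}v_j\e_t\e_{t-j}.
\]
The contribution of the pairs with $t$ in cell $i$ is centered by (A0), and it is bounded by $KN_i^2$ by \eqref{young}. Multiply each contribution by $\1_{N_i\le1}$, center it, and call the resulting sum $\Sigma^-$. Define $\Sigma^+$ in the same way with $\1_{N_i>1}$. Both are additive in $\mathcal A$, and $\Sigma=\Sigma^-+\Sigma^+$. If the times $t$ in $\mathcal A$ meet $c$ cells, then \eqref{block} and (R1) give
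\begin{equation}\label{pm}
\E|\Sigma^-(\mathcal A)|^2\le K\frac{cl}n+Kc^2\alpha(l)\le K\frac{cl}n,\qquad\E\max_{\mathcal A'\subset\mathcal A}|\Sigma^+(\mathcal A')|\le K\frac{cl}n .
\end{equation}
Let $W_n(r)=\Sigma(\{(t,j):j<t\le nr,\ j\le l\})$.

Form big blocks of $l$ cells, separated by single cells. For a fixed $r$, consider the pairs in $W_n(r)$ for which $t$ and $t-j$ do not lie in the same big block contained in $[1,nr]$. They meet $\mathrm O(n/l^2+l)$ cells, so they are negligible by \eqref{pm}. Each big block contributes a centered variable with the law of $\Phi_l(x^{[1,l^2]})$. By \eqref{cf}, its characteristic function is $1+(l^2/n)(\psi(y)+\mathrm o(1))$. By (R1), the joint characteristic function of the big blocks differs from the product of the marginal ones by at most $Kn\alpha(l)\to0$. The interval $(nr,nr']$ contains $(r'-r+\mathrm o(1))n/l^2$ big blocks. So the finite-dimensional laws of $W_n$ converge to those of $W$.

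Let $W_n^J(r)=W_n(\lfloor Jr\rfloor/J)$. For large $n$, \eqref{pm} shows that the $\Sigma^-$ part of $W_n(r)-W_n^J(r)$ has second moment at most $K/J$, for every $r$. On each of the $J$ intervals of length $1/J$, the supremum of the $\Sigma^+$ part has expectation at most $K/J$. The $L^2[0,1]$ norm of that part is at most $J^{-1/2}$ times the sum of these suprema. Thus $\limsup_n\E\|W_n-W_n^J\|\le KJ^{-1/2}$. Since $W$ has c\`adl\`ag paths, (R4) gives $W_n\Rightarrow W$ in $\Hh$.

\step{Step 4: the lags $j>l$}
Put $\bar\e_t=\e_t\1_{|\e_t|\le n}$. Then $\bar\e_t=\e_t$ for all $1\le t\le n$ with probability at least $1-\sigma^2/n$, and $|\E\bar\e_t|\le\sigma^2/n$.

Fix $j>l$ and two times $s,s'$. Sort $s,s-j,s',s'-j$, and cut the list at every gap larger than $l/3$. Each group has diameter at most $l$. So $s$ and $s-j$ lie in different groups, as do $s'$ and $s'-j$, and each group has at most two elements. By (R1), $\E[\bar\e_s\bar\e_{s-j}\bar\e_{s'}\bar\e_{s'-j}]$ differs from the product of the expectations over the groups by at most $Kn^4\alpha(\lfloor l/3\rfloor)\le K/n$. This product is always bounded by $K$. It is $\mathrm O(n^{-4})$ unless $s-s'$ lies within $l$ of $0$, $j$ or $-j$. Therefore
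\[
\Big\|\sum_{j<s\le t}\bar\e_s\bar\e_{s-j}\Big\|_2^2\le Knl\qquad(t\le n).
\]
Summing over $j$ with the weights $|v_j|$, we get
\[
\|\tau_n^{-1}T_{\lfloor n\cdot\rfloor}-W_n\|=\Op\big(\tau_n^{-1}\sqrt{nl}\,\log n\big)=\op(1)
\]
by the choice of $\eta$. This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thsn}}

\begin{lem}\label{lematom}
Under (N), $V(Z)$ is almost surely invertible and $\mathcal Q(Z)$ has no atoms.
\end{lem}

\begin{proof}
The functional $\mathcal Q$ is invariant under invertible linear maps of $\R^m$. In the Brownian case we may thus assume that $Z$ is standard. The coordinates of its bridge are independent Gaussian elements of $L^2[0,1]$ with infinite-dimensional support. They are therefore almost surely linearly independent, and $V(Z)$ is invertible. Since $Z(1)$ has a density and is independent of the bridge, $\mathcal Q(Z)$ has no atoms.

In the stable case, we show that $P(Z)\neq0$ almost surely for every continuous homogeneous polynomial $P\not\equiv0$ on $\Hh$. In polar coordinates, the L\'evy measure of $Z$ is the product of $y^{-1-\kappa/2}dy$ and a measure on the sphere. By (N), the support of the latter spans $\R^m$. Condition on the jumps of size at most $\delta$, and on the times $r_i$ and directions $\omega_i$ of the finitely many larger jumps. Then
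\[
Z=z_0+\sum_iy_i\,\omega_i\1_{[r_i,1]},
\]
where $z_0$ is fixed and the $y_i$ are independent with densities. The variable $P(Z)$ is a polynomial in $(y_i)$, and its part of degree $\deg P$ is $P(\sum_iy_i\omega_i\1_{[r_i,1]})$. So $P(Z)\ne0$ almost surely on the event that $P$ does not vanish identically on the span $E_\delta$ of the paths $\omega_i\1_{[r_i,1]}$.

As $\delta\downarrow0$ the spaces $E_\delta$ increase. Almost surely, the closure of their union contains $x\1_{[r,1]}$ for all $x\in\R^m$ and $r\in[0,1]$, so it equals $\Hh$. The probability of the above event therefore tends to one, which proves the claim.

We apply the claim to $\det V(z)$, to $|z(1)|^2$, and, for $c>0$, to $\det(cV(z)-z(1)z(1)')$. The last polynomial is nonzero when $z(1)=0$ and $V(z)$ is invertible. For invertible $V(z)$ it equals $c^{m-1}(c-\mathcal Q(z))\det V(z)$. The lemma follows.
\end{proof}

Identify a sequence $z_1,\dots,z_B$ with the path $r\mapsto z_{\lfloor Br\rfloor}$, where $z_0=0$. Then $\mathcal Q_B$ is obtained from $\mathcal Q$ by replacing $rz(1)$ with $\lfloor Br\rfloor z(1)/B$. Consequently
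\begin{equation}\label{cont}
\mathcal Q_B(z^B)\to\mathcal Q(z)\quad\text{if } B\to\infty,\ z^B\to z\text{ in }\Hh\text{ and }V(z)\text{ is invertible},
\end{equation}
and the matrices inverted in $\mathcal Q_B(z^B)$ converge to $V(z)$. With probability tending to one, $\hat S_n=0$ and $\QSN=\mathcal Q_n(z^n)$, where $z^n_t=\tau_n^{-1}(\hat S_t+t\hat\gamma_m)$. Propositions~\ref{prexp} and~\ref{prT} give $z^n\Rightarrow Z$. The theorem follows from Lemma~\ref{lematom} and the extended continuous mapping theorem.\qed

\subsection{Proof of Proposition~\ref{prfail}}

Let $\kappa\in(2,4)$ and $R=2^{1/(\kappa/2-1)}$. Let $(\xi_t)$ and $(\eta_t)$ be two independent iid sequences. The variable $\xi_t$ is symmetric with $\Pp(|\xi_t|>x)=x^{-\kappa}$ for $x\ge1$. The variable $\eta_t$ equals $R$ with probability $1/(R+1)$, and $-1$ otherwise. Then
\[
\e_t=\xi_t+\eta_t\xi_{t-1}
\]
is a one-dependent martingale difference sequence with finite variance. Its large values are caused by a single large $\xi_t$. So it is regularly varying and satisfies (B3). Up to shifts and a constant factor, $\nu_*$ is the image of $y^{-\kappa-1}dy\otimes\Pp$ under the map to $\pm y(\dots,0,1,\eta_1,0,\dots)$. On this sequence $M\Phi$ equals $(1-6/\pi^2)y^2\eta_1$.

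The weights of the positive and negative jumps of $Z$ are thus in the ratio $R^{\kappa/2-1}=2$, and (N) holds. After a rescaling, which does not change $\mathcal Q$, the L\'evy measure of $Z$ is $(1+\1_{y>0})|y|^{-1-\kappa/2}dy$. Since $Z$ is centered,
\[
Z(r)=Z^0(r)-\frac r{\kappa/2-1},
\]
where $Z^0$ is the process in which only the jumps of size at most one are compensated. As $\kappa\downarrow2$, $\sup_{r\le1}|Z^0(r)|$ stays bounded in probability. Indeed, the compensated part has bounded variance, and the large jumps have a bounded rate and tight sizes. Since $V(Z)=V(Z^0)$ and $|Z(1)|\to\infty$, we get $\mathcal Q(Z)\to\infty$ in probability. It remains to take $\kappa$ close to $2$ and apply Theorem~\ref{thsn}.\qed

\subsection{Proof of Theorem~\ref{thsub}}

\step{Step 1: reduction to functions of a block of errors}
Let $T^{[i]}_t$ be defined as $T_t$, but from $\e_{i+1},\e_{i+2},\dots$. Put $\Delta_t=H_t(\hat\theta_n)-(T_t-T_{t-1})$. Then
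\begin{equation}\label{dec}
\hat S_{i+t}-\hat S_i-MT^{[i]}_t=(\hat M-M)T^{[i]}_t+\hat M\sum_{s=1}^t\e_{i+s}\xi_{i,s}+\hat M\sum_{s=1}^t\Delta_{i+s}-t\hat\gamma_m,
\end{equation}
where $\xi_{i,s}=\sum_{h=0}^{i-1}v_{s+h}\e_{i-h}$. By orthogonality, $(\xi_{i,s})_s$ satisfies \eqref{smooth} uniformly in $i$. Lemma~\ref{lemabel} gives $\E\max_{t\le B}|\sum_{s\le t}\e_{i+s}\xi_{i,s}|\le K\log^2B$.

The mean value inequality, the Cauchy--Schwarz inequality, Lemma~\ref{lemlln} and Theorem~\ref{thrho} give
\[
\sum_{t\le n}|H_t(\hat\theta_n)-H_t(\theta_0)|=\Op(n)\,|\hat\theta_n-\theta_0|=\Op(\tau_n).
\]
By Lemma~\ref{leminit}, the sum of the moduli of all terms in \eqref{init} with $t=n$ has expectation at most $K\sqrt n\log n$. Thus $\sum_{t\le n}|\Delta_t|=\Op(\tau_n+\sqrt n\log n)$. Also $\hat\gamma_m=\Op(\tau_n/n)$.

Divide \eqref{dec} by $\tau_B$. For the last three terms, the average over $i$ of the maximum over $t\le B$ is
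\[
\Op\Big(\frac{\log^2B}{\tau_B}+\frac{B\tau_n}{n\tau_B}+\frac{B\log n}{\sqrt n\,\tau_B}\Big)=\op(1).
\]
Here we used $\tau_B\ge\sqrt B/K$ and Potter's bounds, since $\tau_n$ is regularly varying with index less than one. For the first term, $\hat M-M=\op(1)$, and the paths $\tau_B^{-1}T^{[i]}_{\lfloor B\cdot\rfloor}$ have a common law which is tight. Define
\[
\hat z_i=\tau_B^{-1}(\hat S_{i+\lfloor B\cdot\rfloor}-\hat S_i),\qquad z_i=\tau_B^{-1}MT^{[i]}_{\lfloor B\cdot\rfloor}.
\]
By Markov's inequality, for every $\delta>0$ the proportion of indices $i$ with $\|\hat z_i-z_i\|>\delta$ tends to zero in probability.

\step{Step 2: the empirical law}
Let $F$ be bounded and Lipschitz on $\Hh$. The path $z_i$ depends only on $\e_{i+1},\dots,\e_{i+B}$. By (R1), the average of the $F(z_i)$ has variance at most $K(B+\sum_{h\le n}\alpha(h))/n\to0$. Its expectation tends to $\E F(Z)$ by Proposition~\ref{prT}. By Step~1, the average of the $F(\hat z_i)$ tends to $\E F(Z)$ in probability.

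Countably many such $F$ determine weak convergence on $\Hh$. Hence every subsequence has a further subsequence along which the empirical law of the $\hat z_i$ converges weakly to the law of $Z$, almost surely. Since $\hat Q_i=\mathcal Q_B(\hat z_i)$, the first assertion follows from \eqref{cont}, Lemma~\ref{lematom} and P\'olya's theorem. If $F_0$ is the distribution function of $\mathcal Q(Z)$, then $\hat p_n=1-F_0(\QSN)+\op(1)$. By Theorem~\ref{thsn}, this converges in law to a uniform variable.\qed

\subsection{Proof of Theorem~\ref{thopt}}

\step{Step 1: choice of the parameters}
Replace $w(h)$ by the larger weight
\[
1+\log^2(h+2)\sup_{j\ge h}\frac{w(j)}{\log^2(j+2)},
\]
and put $\bar w(n)=\sum_{h=0}^nw(h)$. Then $w(2h)+w(2h+1)\le K_1w(h)$ for a constant $K_1$. Hence $\bar w(2n)\le K_1\bar w(n)$, and the weight $K_1\bar w$ is submultiplicative. Moreover $n<\bar w(n)=\mathrm o(n\log^2n)$.

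Let $c>0$ be a small constant depending only on $w$, to be fixed below, and let $g_0=n_0=2$. For $i\ge1$ we choose an integer $g_i\ge n_{i-1}$ and set
\[
f_i=\frac{c\,2^{-i}}{\bar w(g_i^5)},\qquad n_i=\Big\lceil\frac{g_i^5}{if_i}\Big\rceil .
\]
Since $\bar w(n)=\mathrm o(n\log^2n)$, we can take $g_i$ so large that $f_ig_i^5\log^2g_i\ge i^3\log^2g_{i-1}$. Then
\begin{equation}\label{bias}
\sqrt{n_i}\,f_i\log g_i\ge i\log g_{i-1}.
\end{equation}
Note also that $f_ig_i^5\le c2^{-i}$.

\step{Step 2: construction of the noise}
We partition $\Z$ into blocks by a stationary renewal process with the following types. The intensity of a type is the probability that a block of this type starts at a given site.
\begin{itemize}
\item A \emph{long block of level $i$} has length $g_i^5$ and intensity $f_ig_i^{-5}$. It is made of $g_i^4$ consecutive runs of length $g_i$, and $\e$ is constant on each run.
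\item For $1\le h<g_i$, a \emph{compensating block of type $(i,h)$} has length $h+1$ and intensity $f_i(1-h/g_i)$. The values of $\e$ at its two ends are opposite.
\item Blocks of length one fill the remaining proportion of sites.
\end{itemize}
The first two families cover a proportion at most $\sum_if_i(1+g_i^2)\le2c\le1/2$ of the sites. The process is obtained by drawing independent types with probabilities proportional to these intensities. The total intensity $\iota$ lies in $[1/2,1]$.

Call a \emph{group} a run, the pair of ends of a compensating block, or any other single site. Give each group an independent uniform sign. This defines $\e_t\in\{-1,1\}$, and the sequence is stationary and centered. For $h\ge1$, the long blocks of level $i$ contribute $f_i(1-h/g_i)_+$ to $\E\e_0\e_h$, and the compensating blocks contribute the opposite amount. So (A0) holds.

\step{Step 3: the mixing coefficients}
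Let $\mathcal X_t$ record the type and the signs of the block containing $t$, together with the position of $t$ in it. This is a stationary Markov chain, and $\e_t$ is a function of $\mathcal X_t$. Let $\ell$ be the length of a typical block and put $\bar F_n=\Pp(\ell>n)$. We have
\[
\sum_{n\ge1}\bar w(n)\bar F_n\le\E[\ell\bar w(\ell)\1_{\ell>1}]\le2\sum_if_i\big(\bar w(g_i^5)+g_i^2\bar w(g_i)\big)\le Kc,
\]
where $K$ depends only on $w$. Fix $c\le1/4$ such that $K_1Kc<1$.

Let $U_n$ be the probability that a block starts at $n$, given that one starts at $0$, and let $U_{-1}=0$. The renewal equation gives
\[
\sum_{n\ge0}(U_n-U_{n-1})z^n=\Big(1+\sum_{n\ge1}\bar F_nz^n\Big)^{-1}.
\]
The Neumann series of the right side converges in the convolution algebra with weight $K_1\bar w$. Hence $\sum_n\bar w(n)|U_n-U_{n-1}|<\infty$ and $U_n\to1/\E\ell=\iota$. Put $\delta(h)=\sum_{n\ge h}(|U_n-U_{n-1}|+\bar F_n)$. Then $\sum_hw(h)\delta(h)<\infty$.

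Given a block start at $0$, the block containing $n$ starts at $n-j$ with probability $U_{n-j}\bar F_j$, for $0\le j\le n$. Under stationarity this probability is $\iota\bar F_j$. Given $j$, the state $\mathcal X_n$ has the same law in both cases. Splitting the sum at $j=n/2$, we bound the total variation distance between the two laws of $\mathcal X_n$ by $K\delta(\lfloor n/2\rfloor)$. The first block start after $0$ is determined by $\mathcal X_0$, and it exceeds $h/2$ with probability at most $\delta(\lfloor h/2\rfloor)$. By the Markov property,
\[
\alpha(h)\le\alpha_{\mathcal X}(h)\le K\delta(\lfloor h/4\rfloor).
\]
The doubling property of $w$ now gives $\sum_hw(h)\alpha_{\mathcal X}(h)<\infty$. In particular (A1) holds.

\step{Step 4: the bias}
Let $\Gamma_s$ be the group of $s$. Let $T_t^*$ be the part of $T_t$ for which $s$ and $s-j$ lie in different groups. Given the blocks, the products of signs attached to different pairs of groups are orthonormal. By the Cauchy--Schwarz inequality,
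\begin{equation}\label{cross}
\E|T_t^*|^2\le\sum_{1\le s'<s\le t}|v_{s-s'}|^2\,\E\big[|\Gamma_s||\Gamma_{s'}|\big]\le Kt\,\E|\Gamma_0|^2\le Kt\Big(4+\sum_if_ig_i^2\Big)\le Kt .
\end{equation}
Set $Y_s^i=0$ if $s$ lies in a long block of level at least $i$. Otherwise set
\[
Y_s^i=\sum_{j\ge1:\ s-j\in\Gamma_s}v_j\e_s\e_{s-j}.
\]
This is a function of $\mathcal X_s$ bounded by $K\log g_{i-1}$. By Step~3 and (R1),
\begin{equation}\label{within}
\E\Big|\sum_{s=1}^t(Y_s^i-\E Y_s^i)\Big|^2\le Kt\log^2g_{i-1}.
\end{equation}
In $\E Y_s^i$ the levels below $i$ cancel, as in Step~2, and only the compensating blocks of the other levels remain. The $k$th coordinate of $v_h$ is $-1/h$, and its other coordinates are absolutely summable. With $\mathbf e$ the $k$th unit vector, we get
\[
\E Y_s^i=-\sum_{i'\ge i}f_{i'}\sum_{h<g_{i'}}\Big(1-\frac h{g_{i'}}\Big)v_h=\mu_i(\mathbf e+\mathrm o(1)),\qquad\mu_i=\sum_{i'\ge i}f_{i'}\log g_{i'} .
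\]
The probability that a long block of level at least $i$ meets $[1,n_i]$ is at most
\[
\sum_{i'\ge i}\big(n_if_{i'}g_{i'}^{-5}+f_{i'}\big)\le\frac1i+2\sum_{i'\ge i}f_{i'}\to0 .
\]
Outside this event, and for $t\le n_i$, the sums $T_t-T_t^*$ and $\sum_{s=1}^tY_s^i$ differ only by the pairs that straddle the origin. These pairs lie in the block containing $1$, so their total is bounded by a finite random variable that does not depend on $i$. By \eqref{bias}, \eqref{cross} and \eqref{within}, along $n=n_i$ the path $(n\mu_i)^{-1}T_{\lfloor n\cdot\rfloor}$ converges in probability in $\Hh$ to $r\mapsto r\mathbf e$.

\step{Step 5: conclusion}
By \eqref{bias}, $\sqrt n\mu_i\to\infty$ along $n=n_i$. Proposition~\ref{prexp}, which needs no mixing rate, gives in probability
\[
\mu_i^{-1}\hat\gamma_m\to x:=M\mathbf e,\qquad\frac{\hat C_m}{n\mu_i^2}=\frac1n\sum_{t=1}^n\frac{\hat S_t\hat S_t'}{(n\mu_i)^2}\to0 .
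\]
The vector $x=-\Lambda_mG^{-1}\mathbf e^{(1)}$ is nonzero because $\Lambda_m$ has rank $k$. Therefore $\sqrt n|\hat\rho_m|\to\infty$ and $\QSN\ge n(x'\hat\gamma_m)^2/x'\hat C_mx\to\infty$ in probability.\qed

\section{Example: GARCH errors}\label{ex}

Consider the stationary errors
\[
\e_t=\sigma_t\eta_t,\qquad\sigma_t^2=\omega+\alpha_1\e_{t-1}^2+\beta_1\sigma_{t-1}^2,
\]
where the $\eta_t$ are iid standard Gaussian, $\omega,\alpha_1>0$, $\beta_1\ge0$ and $\alpha_1+\beta_1<1$. The sequence $(\e_t)$ is geometrically strongly mixing and regularly varying. Its index $\kappa>2$ solves $\E(\alpha_1\eta_0^2+\beta_1)^{\kappa/2}=1$, and the tails of $|\e_0|$ and $\sigma_0$ are of exact order $x^{-\kappa}$ (Mikosch and St\u aric\u a, 2000; Basrak et al., 2002). Put $\chi=3\alpha_1^2+2\alpha_1\beta_1+\beta_1^2$. Condition \eqref{old} requires $\chi<1$, and in that case (B2) holds.

If $\chi>1$, then $\kappa<4$, and we check \eqref{AC}. Take $\beta\in(\kappa/2,2)$ and put $Y=|\e_0|+\sigma_1$. For $h\ge1$ we have $\E(\e_h^2\mid\eta_t,t\le0)\le\sigma^2+(\alpha_1+\beta_1)^{h-1}Y^2$. By Jensen's inequality, for some $\varrho<1$ the term of index $h$ in \eqref{AC}, including the factor $n$, is at most
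\[
Knu_n^{-2\beta}\big(1+\varrho^h\,\E[(Y\wedge u_n)^\beta Y^\beta]\big)\le Kn^{1-2\beta/\kappa}+K\varrho^h .
\]
Here we used $\beta<\kappa<2\beta$. So (B3) holds with any $\eta<2\beta/\kappa-1$.

Finally we check (N) when $\deg a=p$ and $\deg b=q$. Let $x\ne0$ and $c_j=x'Mv_j$. If all the $c_j$ vanished, the nonconstant polynomial $\sum_hx_hz^h$ would be a linear combination of the coordinates of $\sum_j\lambda_jz^j$. This is impossible, because $\log(1-z)$ is not rational and the other coordinates are bounded at infinity. So some $c_j$ is nonzero.

Given the moduli of the errors, their signs are independent and uniform. If $\chi<1$, it follows that $\mathrm{Var}(x'Z(1))=\sum_jc_j^2\,\E\e_0^2\e_j^2>0$. If $\chi>1$, the process $\Upsilon$ inherits this property of the signs. Moreover $\Upsilon_t\ne0$ almost surely for $t\ge0$, since $|\e_t|\ge\alpha_1^{t/2}|\eta_1\cdots\eta_t||\e_0|$. The event in the definition of $\nu_*$ depends only on the moduli. On this event, the conditional second moment of $x'M\Phi(\Upsilon)$ given the moduli is $\sum_{t,j}c_j^2\Upsilon_t^2\Upsilon_{t-j}^2>0$. The L\'evy measure of $x'Z$ is therefore nonzero, and (N) holds.

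For such FARIMA models, Theorems~\ref{thrho}, \ref{thsn} and~\ref{thsub} thus apply on the whole region $\alpha_1+\beta_1<1$, except on the curve $\chi=1$.

\end{document}
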